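# The admissible relative gradient error for saddle point problems with the two-sided Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muratidi and Stonyakin [1] proposed stopping rules for a nested gradient method under the two-sided Polyak–Łojasiewicz (PL) condition. We determine, up to absolute constants, the largest relative error $\alpha$ in the full gradient for which this or any other method can have dimension-free complexity. Function values are not available. The PL constants $\mu_1,\mu_2$, the cross Lipschitz constant $M$ and the common diagonal Lipschitz constant $L$ satisfy $\mu_1\le\mu_2\le M\le L$. The critical level is
$$\alpha_*=\max\{\mu_2/M,\ \sqrt{\mu_2/L}\}.$$
Below a constant multiple of $\alpha_*$, the nested method with a relative stopping rule reaches any accuracy at a cost independent of the dimension, after a proximal smoothing if $M^2>L\mu_2$. Above a larger multiple, every randomized method needs $\exp(c\alpha^4d)$ queries in dimension $d\ge C\alpha^{-4}$ to reduce the duality gap by a fixed factor. For $M=L$ the lower bound improves to $(\alpha/\alpha_*)^{cd}$ in every dimension $d\ge C$.

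## 1. Problem statement

Consider the problem $\min_x\max_y f(x,y)$ with $x,y\in\mathbb R^d$. We assume that the partial extrema are attained and that
$$\|\nabla_xf\|^2\ge2\mu_1\big(f-\min_xf\big),\qquad \|\nabla_yf\|^2\ge2\mu_2\big(\max_yf-f\big).$$
Each partial gradient is $L$-Lipschitz in its own variable and $M$-Lipschitz in the other. In the notation of [1], $L_{11},L_{22}\le L$ and $L_{12}\le M$. Throughout, $0<\mu_1\le\mu_2\le M\le L$; the ordering of $\mu_1,\mu_2$ can be arranged by exchanging the players. Denote this class by $\mathcal F_d$.

A method knows the constants and may query arbitrary points. It receives only a vector $\widetilde\nabla f$ such that
$$\|\widetilde\nabla f(x,y)-\nabla f(x,y)\|\le\alpha\|\nabla f(x,y)\|,\qquad \alpha<1.\tag{1}$$
Here $\nabla f=(\nabla_xf,\nabla_yf)$, so a large partial gradient can spoil a small one.

We measure accuracy by $\operatorname{Gap}(x,y)=\max f(x,\cdot)-\min f(\cdot,y)$, which satisfies
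$$\frac{\|\nabla f\|^2}{2L}\le\operatorname{Gap}\le\frac{\|\nabla f\|^2}{2\mu_1}.\tag{2}$$

Put $g(x)=\max_yf(x,y)$ and $g^*=\min g$. The following facts are known.

- For a smooth $\mu$-PL function $h$, the distance to the set of minimizers is at most $\|\nabla h\|/\mu$ [4].
- We have $\nabla g(x)=\nabla_xf(x,y^*)$ for any maximizer $y^*$. This gradient is $(L+M^2/\mu_2)$-Lipschitz [5, Lemma A.5], and $g$ is $\mu_1$-PL [6, Lemma A.3].

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

## 2. Aim of the paper

The scheme of [1], which extends the rule of [2] for minimization, stops the inner ascent when $\|\nabla_yf\|\le\mu_2\gamma$. It stops the outer descent when $\|\nabla_xf\|\le\sqrt6M\gamma$. So it must resolve one partial gradient to within a fraction of about $\mu_2/M$ of the other. We ask whether another method can work with coarser information.

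If $M^2\le L\mu_2$, no method of dimension-free complexity can improve this fraction by more than a constant factor. Otherwise it can be improved to order $\sqrt{\mu_2/L}$, and no further. Theorems 1–3 in Section 5 make this precise. By contrast, in PL minimization the gradient method with a small step tolerates every $\alpha<1$.

The closest work is that of Vasin et al. [3], who study relative errors for particular methods on strongly convex–strongly concave problems. For example, simultaneous descent–ascent can fail when $\alpha\ge\mu/L$. The lower bounds [9, 10] under PL conditions concern exact gradients and are polynomial. Finding stationary points of general nonconvex–nonconcave problems on a cube is PPAD-hard [14] and needs exponentially many queries [15], but no PL condition is imposed there.

Several ideas below are borrowed. Lemma 1 is a smooth version of the hidden-path constructions of [11–13]. Lemma 2 adapts a device of Bernasconi and Castiglioni [14], in which a pairing with a hard vector field is combined with quadratic terms whose coefficients range over both signs. The random embedding with bounded inputs follows [16]. Proximal smoothing for PL saddle problems was used in [7, 8].

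## 3. Examples of problems in the class

Derivatives are measured in the operator norm, and a bound on a second derivative means a Lipschitz bound on the first. A map is *$B$-bounded* if it and its first two derivatives are bounded by $B$. It is *tame* if it is $C$-bounded.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For vectors write $\chi(v)=\chi(\|v\|)$, $\sigma_r(v)=\chi(v/r)v$ and $\sigma=\sigma_1$.

If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $E$ is a fixed three-dimensional subspace, then $\operatorname{dist}^2(u,E)$ has the $\mathrm{Beta}(\frac{n-3}2,\frac32)$ law. Hence, for $\dim E\le3$,
$$\mathbb P\{\operatorname{dist}(u,E)\le\delta\}\le C\sqrt n\,\delta^{n-3}.\tag{3}$$
This is at most $\delta^{n/2}$ when $\delta\le1/2$ and $n\ge C$.

Each example comes with a *mask* $f^\circ$. Its oracle returns $\nabla f^\circ$ wherever (1) permits this, and $\nabla f$ elsewhere.

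### 3.1. A map whose zeros are hard to find

**Lemma 1.** *Let $n,B\ge C$. There is a random $B$-bounded map $W:\mathbb R^n\to\mathbb R^n$, vanishing for $\|x\|\ge B$, such that $V(x)=x+W(x)$ has the following property. A randomized algorithm that queries $(V,DV)$ at no more than $B^{cn}$ points visits a point with $\|V\|<2$ with probability at most $1/10$.*

*Proof.* Let $\delta\le1/2$, $h=\delta^2/100$ and $k_*=\lceil\delta^{-n/20}\rceil$. Put $u_0=0$ and take independent uniform unit vectors $u_1,\dots,u_{k_*}$. By (3), except with probability $k_*^4\delta^{n/2}$, each is at distance at least $\delta$ from the span of any three others. In the exceptional case set $W=0$.

Call $[u_k,u_{k+1}]$ edge $k$, and let $\Gamma$ be the union of the edges. For $k\ge1$, edge $k$ is at distance at least $\delta/2$ from the origin and from the linear span of any edge of index at most $k-2$.

Let $\gamma:\mathbb R\to\Gamma$ be a tame curve that traverses edge $k$ during $[k,k+1]$ and is constant before $0$ and after $k_*$. On each edge choose an $h$-net of $O(1/h)$ points $z_i$, labelled by the index $j_i$ of that edge. Define
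$$\phi_r(x)=1-\prod_i\Big(1-\chi\big(\tfrac{x-z_i}r\big)\Big),\qquad j(x)=\frac{\sum_ij_i\,\chi(\frac{x-z_i}{8h})}{\sum_i\chi(\frac{x-z_i}{8h})},$$
$$S(x)=\phi_{4h}(x)\,\gamma\big(j(x)-2+5\phi_{2h}(x)\big),$$
with $S=0$ where $\phi_{4h}=0$.

On the support of $\phi_{4h}$ the denominator is at least $1$. At most two edges lie within $16h$ of $x$, and they are consecutive. Thus $|j(x)-k|\le1$ for each such edge $k$, and $S$ is $\delta^{-C}$-bounded.

We claim that $\|x-S(x)\|\ge h$ unless $x$ is within $h$ of the last two edges. Suppose otherwise.

- If $S(x)$ lies on edge $k$, then $\phi_{2h}=\phi_{4h}=1$. So $S(x)=\gamma(j(x)+3)$ also lies on an edge of index at least $k+2$, which is impossible.
- If $S(x)\notin\Gamma$, then $0<\phi_{4h}<1$, so $\phi_{2h}=0$. Also $j(x)-2>1$, because edge $0$ starts at the origin. Take an edge $k$ within $8h$ of $x$. Since $j(x)-2\le k-1$, the point $S(x)$ lies in the span of an edge of index at most $k-2$. This contradicts $9h<\delta/2$.

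Set $W(x)=-(2/h)S(hx/2)$, and choose $\delta$ by $\delta^{-C}=B$.

Now answer the $k$-th query using only the path $u_0,\dots,u_{5k+5}$. That query is then independent of all $u_j$ with $j>5k$. Suppose that, after rescaling by $h/2$, it is within $16h$ of an edge $j>5k$. Then its norm is at least $\delta/4$, so its direction is within $\delta$ of the random plane $\operatorname{span}(u_j,u_{j+1})$.

By (3) and rotation invariance, this happens during $k_*/10$ queries with probability at most $k_*^2\delta^{n/2}$. If it never happens, all answers are the true ones, and $\|V\|\ge2$ at every query. ∎

### 3.2. A function whose stationary points are hard to find

**Lemma 2.** *For $V$ as above there are $B^C$-bounded functions $P$ and $\omega\in[0,1]$ of $(a,b,\lambda)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and a radius $R\in[B,B^C]$, with the following properties.*

1. *$P=0$ when $\|(a,b)\|\ge R$.*
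2. *The function $Z=\frac12\|b\|^2-\frac12\|a\|^2+P$ satisfies $\|\nabla Z\|\ge B^{-C}$ wherever $\omega<1$.*
3. *One query to $(V,DV)$ determines $P$ and $\nabla P$. If it returns $\|V\|\ge2$, then $\omega=0$.*

*Proof.* Put $u=(b+a)/\sqrt2$, $v=(b-a)/\sqrt2$ and $k_0=CB^2$. Choose smooth $2\pi$-periodic functions $\vartheta(\lambda)$ and $k(\lambda)$ with $\vartheta=1$ and $k=\lambda-\pi$ on $I=[\pi/3,5\pi/3]$. During the rest of the period they change monotonically, one at a time, in five equal stages:

1. $k$ rises to $k_0$;
2. $\vartheta$ falls to $0$;
3. $k$ falls to $-k_0$;
4. $\vartheta$ rises to $1$;
5. $k$ rises to $-2\pi/3$.

We may take $\vartheta$ tame and $k$ $O(k_0)$-bounded. With $\hat v=v-ku$, let
$$P_0=\vartheta\langle\sigma(u),W(\hat v)\rangle+\tfrac1{100}\sin\lambda,\qquad Z_0=\langle u,v\rangle+P_0.$$
Differentiation gives
$$\nabla_uZ_0+k\nabla_vZ_0=\hat v+2ku+\vartheta D\sigma(u)^{\top}W(\hat v),\tag{4}$$
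$$\partial_\lambda Z_0=\tfrac1{100}\cos\lambda+\vartheta'\langle\sigma(u),W(\hat v)\rangle+k'\langle u,u-\nabla_vZ_0\rangle.\tag{5}$$

Suppose that $\|V(\hat v)\|\ge1$ and $\|\nabla Z_0\|\le e:=1/(20k_0)$. Then (4) has norm at most $0.1$.

Let $\lambda\in I$. If $\|u\|\le1/6$, then (4) equals $V(\hat v)+2ku$, whose norm is at least $0.3$. So $\|u\|>1/6$, and (5) is at least $\frac16(\frac16-e)-\frac1{100}>e$, a contradiction.

During the rest of the period, the first term of (5) is at least $1/200$. The last term vanishes when $k'<0$, since then $\vartheta=0$ and $\nabla_vZ_0=u$. Otherwise it is at least $-k'e^2/4=-O(1/k_0)$.

If the middle term is nonzero, then $|k|=k_0$ and $\|\hat v\|\le B$. By (4), $\|u\|=O(B/k_0)$, so this term is $O(B^2/k_0)$. For a large constant in $k_0$ we again get $\partial_\lambda Z_0>e$.

Finally, set $P=\chi(2(a,b)/R)P_0$ and $\omega=\chi((a,b)/R)\chi(V(\hat v))$. The bound on $\nabla P$ does not depend on $R\ge2$. So for $R=B^C$ we have $\|\nabla Z\|\ge1$ whenever $\|(a,b)\|\ge R/2$. ∎

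### 3.3. Example 1

We add $P$ to a quadratic function and switch it off near a random solution.

Choose $\Lambda=B^C$ so that $P$ is $\Lambda$-bounded and $\|\nabla Z\|\ge1/\Lambda$ where $\omega<1$. Put $r=C\Lambda$, $A=Br$ and $K=2A\Lambda/\alpha$. Let $w^*$ be uniform on the sphere of radius $A$ in $\mathbb R^n$, independent of $V$, and let $\zeta(w)=1-\chi((w-w^*)/r)$. For $x=(b,\lambda,w)$ and $y=(a,\bar w)$ define
$$f=\tfrac12\big(\|Kb\|^2+\|w-w^*\|^2-\|Ka\|^2-\|\bar w-w^*\|^2\big)+\zeta(w)\zeta(\bar w)P(Ka,Kb,K\lambda).$$

If $\|w-w^*\|\le r$, the last term vanishes together with its gradient. Otherwise its absolute value is at most $\frac14\|w-w^*\|^2$, and
$$\|\nabla_wf\|\ge\tfrac12\|w-w^*\|\ge\Lambda,\qquad \|Kb\|\le\|\nabla_bf\|+\Lambda.$$
The same holds for the second player. Hence the last term does not change the partial extrema, both PL conditions hold with an absolute constant, and
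$$\operatorname{Gap}=\tfrac12\big(\|Kb\|^2+\|Ka\|^2+\|w-w^*\|^2+\|\bar w-w^*\|^2\big).\tag{6}$$
All Lipschitz constants are at most $C\Lambda K^2\le B^C/\alpha^2$.

The mask is
$$f^\circ=Z(Ka,Kb,K\lambda)+\tfrac12\|w\|^2-\tfrac12\|\bar w\|^2.$$
Suppose that $\omega(Ka,Kb,K\lambda)=0$ and that $w,\bar w$ are at distance at least $2r$ from $w^*$. Then (1) permits the mask:
$$\|\nabla f^\circ-\nabla f\|=\sqrt2A\le\alpha K/\Lambda\le\alpha\|\nabla f\|.\tag{7}$$

### 3.4. Example 2

The cross constant in Example 1 is of order $\alpha^{-2}$, because the stretched variables of the two players interact. To reach the level $\mu_2/M$ we must lower it to order $\alpha^{-1}$.

In the next example a method sees, roughly, the game $\langle\xi,\eta\rangle$ on two unit spheres, which has no saddle point. Stretched variables remove the losing player's stationary point $\xi=\eta$. Hidden variables restore the exact PL conditions.

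Fix $\rho\in(0,1]$, an even $n$, and an orthogonal $n\times n$ matrix $J$ with $J^\top=-J$. Apply Lemmas 1 and 2 with an absolute $B$, independently in dimensions $n$ and $n-1$. This gives $V,P,Z,\omega$ and $V',P',Z',\omega'$. Let $c_0$ be the absolute gradient bound in Lemma 2.

A bar denotes exchange of the players. The functions $F,f_0,f_1,f$ below change sign under this exchange, so it suffices to check the PL condition for the first player.

**Step 1: the basic game.** Let $N(p)=(1-\chi(4p))p/\|p\|$. For a small absolute $\nu$ and vectors in $\mathbb R^n$, put
$$\tau(p,\eta)=\chi(p/2)\chi(\eta/2)\big(1-\chi(2p+2\eta)\big),$$
$$T(p,\eta,v)=\tau(p,\eta)\,\big\langle N(p+\sqrt2\sigma_\nu(v))-N(p),\eta\big\rangle,$$
$$\begin{aligned}F(p,v;q,\bar v)={}&\tfrac12\big(\|p\|^2+\|v\|^2-\|q\|^2-\|\bar v\|^2\big)+\chi\big(\nu\ln(1+\|p\|^2+\|q\|^2)\big)\langle p,Jq\rangle\\&+T(p,Jq,v)-T(q,Jp,\bar v).\end{aligned}$$

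The function $T$ and its first two derivatives in $(p,\eta)$ are $O(\nu)$. So is the $p$-Hessian of the term with the logarithm. Thus $F_0(p)=F(p,0;q,\bar v)$ has Hessian between $\frac12I$ and $\frac32I$, and
$$F=F_0(p)+\tfrac12\|v\|^2+T(p,Jq,v).$$

Where $\tau(p,Jq)>0$, the vector $\nabla F_0=p+Jq+O(\nu)$ has norm at least $1/3$, so $F_0-\min F_0\ge1/27$. Therefore, everywhere,
$$|T|\le\tfrac12(F_0-\min F_0),\qquad\|\nabla_pT\|\le\tfrac12\|\nabla F_0\|,\qquad\|\nabla_vT\|\le C\|\nabla F_0\|.$$
It follows that $\min_{p,v}F=\min F_0$ and $F-\min_{p,v}F\le C\|\nabla_{p,v}F\|^2$.

**Step 2: the spheres.** The first player has *open* variables $x=(z,b,\lambda,v,b',\lambda')$, where $z,b,v\in\mathbb R^n$, $b'\in\mathbb R^{n-1}$ and $\lambda,\lambda'\in\mathbb R$. We call $(v,b',\lambda')$ *fast*. There are also *hidden* variables $s=(s_1,s_2)\in\mathbb R^n\times\mathbb R$. The second player has $y=\bar x$ and $t=\bar s$.

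Let $U(z)=N(V(z/\ell))$, with an absolute $\ell\ge2$ such that $3\|DU\|\le c_0/2$. Take an absolute $r\ge\ell R$ with $r^2\ge1+2\sup|P|$. Let $\varrho$ be smooth and nonincreasing, with $\varrho(h)=2r-h$ on $[r,3r]$ and constant beyond $4r$. Define
$$Y(x)=\begin{cases}\sqrt{2r^2-\|z\|^2+2P(z,b,\lambda)},&\|z\|\le r,\\ \varrho(\|z\|),&\|z\|\ge r,\end{cases}$$
$$H(x)=\tfrac12\big((\|z\|-2r)_+^2+\|b\|^2+\|b'\|^2\big).$$
The maps $U$ and $Y$ are tame. We have $Y\ge1$ for $\|z\|\le r$ and $U=z/\|z\|$ otherwise, so $\|(U,Y)\|\ge1$ everywhere. Put
$$\begin{aligned}f_0(x,s;y,t)={}&F\big(U(z)+s_1,v;\,U(\bar z)+t_1,\bar v\big)\\&+\tfrac12(Y(x)+s_2)^2+H(x)-\tfrac12(Y(y)+t_2)^2-H(y).\end{aligned}$$

Here $\nabla_sf_0=(\nabla_pF,\,Y+s_2)$ and $\nabla_vf_0=\nabla_vF$. The rest of $\nabla_xf_0$ is $\nabla H+O(\|\nabla_sf_0\|)$. The three terms that depend on $(x,s)$ can be minimized simultaneously, and $2H=\|\nabla H\|^2$. Hence
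$$f_0-\min_{x,s}f_0\le C\|\nabla_{x,s}f_0\|^2.\tag{8}$$

**Step 3: removing the stationary point.** Write $\xi=U(z)$ and $\eta=JU(\bar z)$. We need coordinates on $\eta^\perp$.

For $0\le j\le m$ let $\eta_j=N(V(jR\eta/m))$, with $m$ absolute and so large that $\|\eta_j-\eta_{j-1}\|\le1$. Let $n_j=N(\eta_{j-1}+\eta_j)$. Let $E_0$ have $n-1$ orthonormal rows orthogonal to the constant vector $\eta_0$. Define the tame maps
$$E=E_0(2n_1n_1^\top-I)\cdots(2n_mn_m^\top-I),\qquad a=-E\big(\sigma(v)+\nabla_vT(\xi,\eta,v)\big).$$
Then put
$$G=\rho^2P'\big((a,b',\lambda')/\rho\big),$$
$$\beta=\big(1-\omega(z,b,\lambda)\big)\Big(1-\omega'\big(\tfrac{(a,b',\lambda')}\rho\big)\Big)\big(1-\chi(V(\bar z/\ell))\big)\prod_{j=0}^m\big(1-\chi(V(jR\eta/m))\big).$$
Neither $G$ nor $\beta$ depends on the opponent's fast variables.

If $\beta>0$, then $\eta$ and all $\eta_j$ are unit vectors, and $\eta_m=\eta$. The $j$-th reflection maps $\eta_j$ to $\eta_{j-1}$. Thus $E\eta=0$ and $EE^\top=I$.

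**Lemma 3.** *If $s=t=0$ and $\beta>0$, then either $\|\nabla_sf_0\|\le C\|\nabla_xf_0\|$ or $\|\nabla_{\rm fast}(f_0+G)\|\ge c_0\rho/2$.*

*Proof.* Put $e=\|\nabla_xf_0\|$. Since $\nabla_sf_0=O(1)$, we may assume that $e$ is below a small absolute constant. Note that $\nabla_pF=\xi+\eta+O(\nu)$ has norm at most $3$.

If $\|z\|\le r$, the gradient of $f_0$ in $(z,b,\lambda)$ is $\nabla Z+(DU^\top\nabla_pF,0,0)$, whose norm is at least $c_0/2$. So $\|z\|>r$. With $\Pi=I-\xi\xi^\top$,
$$\nabla_zf_0=\big(\varrho\varrho'+(\|z\|-2r)_+\big)\xi+\Pi\nabla_pF/\|z\|.$$
The coefficient of $\xi$ has absolute value at least $\big|\|z\|-2r\big|$. Hence $|Y|\le e$ and $\|\Pi\nabla_pF\|\le3re$. In particular, $\xi$ is within $0.1$ of $-\eta$ or of $\eta$.

Near $-\eta$, the two copies of $\tau$ in $F$ equal $0$ and $1$ respectively. So $\nabla_pF=\xi+\eta'$, where $\eta'=JN(U(\bar z)+\sqrt2\sigma_\nu(\bar v))$ is a unit vector with $\langle\xi,\eta'\rangle\le0$. Then $\|\xi+\eta'\|\le\sqrt2\|\Pi\eta'\|=O(e)$, and the first alternative holds.

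Near $\eta$, the two copies of $\tau$ equal $1$ and $0$. Put $p'=\xi+\sqrt2\sigma_\nu(v)$ and $\zeta=DN(p')\eta$. Thus $\zeta$ is the projection of $\eta/\|p'\|$ onto $p'^\perp$, and
$$\Pi\nabla_pF=\Pi\zeta,\qquad\nabla_vF=v+\sqrt2D\sigma_\nu(v)^\top\zeta.$$
Since $p'=\xi+O(\nu)$, we get $\|\zeta\|\le2\|\Pi\zeta\|=O(e)$. Consequently $v=O(e)$ and $\xi-\eta=O(e)$.

For small $e$, both $\sigma$ and $\sigma_\nu$ are the identity near $v$, so $a=-E\nabla_vF$. The Hessian of $\langle N(\cdot),\eta\rangle$ at $\eta$ is $-(I-\eta\eta^\top)$. Therefore $E\,\nabla^2_{vv}F\,E^\top=-I+O(e)$, and
$$E\nabla_v(f_0+G)=-a+\rho(I+O(e))\nabla_aP'=\rho\big(\nabla_aZ'+O(e)\big),$$
where $P'$ and $Z'$ are evaluated at $(a,b',\lambda')/\rho$. The gradient in $(b',\lambda')$ is exactly $\rho$ times the corresponding part of $\nabla Z'$. Since $\omega'<1$, the second alternative follows. ∎

**Step 4: suppressing the hidden gradient.** Add hidden scalars $s_0,t_0$, and write $\mathbf s=(s,s_0)$ and $\mathbf t=(t,t_0)$. For a small absolute $\epsilon_0$ and then a large absolute $A$, define
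$$\theta=\chi\big(\tfrac{s_0}\rho\big)\chi\big(\tfrac{t_0}\rho\big)\chi\big(\tfrac s{\epsilon_0\rho^2}\big)\chi\big(\tfrac t{\epsilon_0\rho}\big)\beta,\qquad \Delta=f_0(x,0;y,t)-f_0(x,s;y,t),$$
$$X=\chi\big(\tfrac{s_0}{2\rho}\big)\chi\big(\tfrac{t_0}{2\rho}\big)G+\theta\Delta,$$
$$f_1=f_0+\tfrac12(s_0-A\rho)^2-\tfrac12(t_0-A\rho)^2+X-\bar X.$$

On the support of $\theta$, the function $\Delta$ and its first derivatives in all variables except $s$ are $O(\epsilon_0\rho^2)$. Hence $X=O(\rho^2)$, and its first derivatives in all variables except $s$ are $O(\rho)$. Also $\nabla_sX=O(1)$, and $\nabla_sX=0$ where $\theta=0$.

Both $X$ and $\bar X$ vanish for $|s_0|\ge4\rho$. So for large $A$,
$$\min_{x,\mathbf s}f_1=\min_{x,s}f_0-\tfrac12(t_0-A\rho)^2.\tag{9}$$

Now *stretch* the fast variables of both players: each is $\rho^{-1}$ times the corresponding coordinate of the problem. This multiplies the fast partial gradients by $\rho^{-1}$. Let $e$ be the norm of the first player's gradient of $f_1$ after stretching. We claim that
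$$f_1-\min_{x,\mathbf s}f_1\le Ce^2.\tag{10}$$
In the proof, $\nabla$ still refers to the variables before stretching.

For $|s_0|\ge4\rho$, (10) follows from (8) and (9). Otherwise $e\ge|\partial_{s_0}f_1|\ge\rho$ for large $A$, and so $\|\nabla_xf_0\|\le e+O(\rho)=O(e)$. By (8) and (9), it remains to show that $\nabla_sf_0=O(e)$.

If $\theta=0$, then $\nabla_sf_0=\nabla_sf_1+O(\rho)$, and we are done.

If $\theta>0$, Lemma 3 applies at $(x,0;y,0)$, where $\nabla f_0$ differs from its current value by $O(\epsilon_0\rho)$. The first alternative gives the claim directly. In the second, note that $\nabla_{\rm fast}(\theta\Delta)$ and $\nabla_{\rm fast}\bar X$ are $O(\epsilon_0\rho)$, with constants independent of $\epsilon_0$. For small $\epsilon_0$ we get $\|\nabla_{\rm fast}f_1\|\ge c_0\rho/4$. Thus $e\ge c_0/4$, while $\nabla_sf_0=O(1)$. This proves (10).

Next we bound the Lipschitz constants for $\mathbf s,\mathbf t=O(1)$. Before stretching, every term other than $\theta\Delta$ and $\bar\theta\bar\Delta$ has second derivatives $O(1)$. Each is a sum of pieces involving the fast variables of at most one player. After stretching, these terms have diagonal constants $O(\rho^{-2})$ and cross constant $O(\rho^{-1})$.

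For the factors of $\theta\Delta$, the bounds on the support of $\theta$ after stretching are as follows, up to constants. Here $\partial_i$ is differentiation in the variables of player $i$.

| | value | $\partial_1$ | $\partial_2$ | $\partial_1^2$ | $\partial_1\partial_2$ | $\partial_2^2$ |
|---|---|---|---|---|---|---|
| $\theta$ | $1$ | $\rho^{-2}$ | $\rho^{-1}$ | $\rho^{-4}$ | $\rho^{-3}$ | $\rho^{-2}$ |
| $\Delta$ | $\rho^2$ | $1$ | $\rho$ | $\rho^{-2}$ | $\rho^{-1}$ | $\rho^{-2}$ |

By the product rule, $f_1$ has diagonal constants $O(\rho^{-2})$ and cross constant $O(\rho^{-1})$.

**Step 5: hiding $\mathbf s$ and $\mathbf t$.** Everywhere $\|\nabla_{\mathbf s}f_1-\mathbf s\|\le C_1$ for an absolute $C_1$. Put $R_1=2C_1$. Let $Q$ be a uniformly random $d'\times(n+2)$ matrix with orthonormal columns, independent of $V,V'$.

The final players control $(x,w)$ and $(y,\bar w)$, with $w,\bar w\in\mathbb R^{d'}$. We set
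$$\mathbf s=Q^\top\sigma_{2R_1}(w),\qquad\mathbf t=Q^\top\sigma_{2R_1}(\bar w),$$
$$f=f_1+\tfrac\Lambda2(\|w\|-R_1)_+^2-\tfrac\Lambda2(\|\bar w\|-R_1)_+^2,$$
where $\Lambda$ is a large absolute constant. Since $\|\mathbf s\|,\|\mathbf t\|\le4R_1$, the Lipschitz bounds now hold globally.

A minimizer of $f_1$ in $(x,\mathbf s)$ has $\|\mathbf s\|\le C_1$. It is therefore realized by $w=Q\mathbf s$ with no penalty. Put $e_1=\Lambda(\|w\|-R_1)_+$. By (10), the PL condition with an absolute constant follows from
$$e_1+\|\nabla_{\mathbf s}f_1\|\le5\|\nabla_wf\|.$$

For $\|w\|>2R_1$ this holds when $\Lambda$ is large, because $\|\nabla_{\mathbf s}f_1\|\le5R_1$ and $e_1\ge\Lambda R_1$.

For $\|w\|\le2R_1$ we have $\nabla_wf=Q\nabla_{\mathbf s}f_1+e_1w/\|w\|$. It suffices to show $e_1\le2\|\nabla_wf\|$ when $\|w\|>R_1$. If $\|\mathbf s\|\ge C_1$, then $\langle\nabla_{\mathbf s}f_1,\mathbf s\rangle\ge0$, so the component of $\nabla_wf$ along $w$ is at least $e_1$. Otherwise $\|Q^\top w\|\le\|w\|/2$, and the component orthogonal to the range of $Q$ has norm at least $e_1/2$.

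**Step 6: the gap and the mask.** By antisymmetry, $\operatorname{Gap}=g(x,w)+g(y,\bar w)$. By (9),
$$g(x,w)=\max_{y,t}f_0+\tfrac12(s_0-A\rho)^2+\tfrac\Lambda2(\|w\|-R_1)_+^2\ \ge\ \tfrac12\|(U,Y)+s\|^2.$$
For the inequality, take $y=0$ and $t=-(U(0),Y(0))$. Thus
$$\operatorname{Gap}(0,0)\le C,\qquad\operatorname{Gap}\ge1/8\quad\text{whenever }\|s\|\le1/2.\tag{11}$$

The mask $f^\circ$ is obtained by replacing $Q$ with $0$. Its gradient, and also $\beta$ and $\bar\beta$, can be computed with $O(1)$ queries to $V$ and $V'$. If all these queries return values of norm at least $2$, then $\beta=\bar\beta=1$.

Call a point *quiet* if $\beta=\bar\beta=1$ and $\|\mathbf s\|,\|\mathbf t\|\le\epsilon_0\rho^2$. There all cutoffs of Step 4 equal $1$ and have zero gradient. So $f_1$ has the same gradient as
$$f_0(x,0;y,t)+f_0(x,s;y,0)-f_0(x,s;y,t)+G-\bar G+\tfrac12(s_0-A\rho)^2-\tfrac12(t_0-A\rho)^2.$$
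The hidden part of this gradient is $O(\rho)$. The open part differs from its value at $\mathbf s=\mathbf t=0$ by $O(\rho^2)$ before stretching, and by $O(\rho)$ after. By (2) and (11), $\|\nabla f\|\ge c$. Hence
$$\|\nabla f^\circ-\nabla f\|\le C\rho\,\|\nabla f\|\quad\text{at every quiet point.}\tag{12}$$

## 4. The gradient method with inexact information

We now turn to the upper bound. Put $m=2/\alpha_*$ and assume $\alpha\le\alpha_*/3000$. We construct functions $\psi(x,y)$ and $\Phi(x)$ with $6L$-Lipschitz gradients such that
$$0\le\Phi-\psi\le\frac{\|\nabla_y\psi\|^2}{2\mu_2},\qquad0\le\Phi-g^*\le\frac{\|\nabla\Phi\|^2}{\mu_1},\qquad\|\nabla_x\psi-\nabla\Phi\|\le m\|\nabla_y\psi\|.\tag{13}$$
We also construct an estimate $\widetilde\nabla\psi$ with relative error at most $1/(100m)$.

If $M^2\le L\mu_2$, take $\psi=f$ and $\Phi=g$, as in [1]. The facts in Section 1 give (13).

If $M^2>L\mu_2$, take
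$$\psi(x,y)=\min_u\{f(u,y)+L\|u-x\|^2\},\qquad\Phi(x)=\min_u\{g(u)+L\|u-x\|^2\}.$$
Both objectives are $L$-strongly convex. Denote their minimizers by $u$ and $\bar u$. Then
$$\nabla\psi(x,y)=\nabla f(u,y),\qquad\nabla_x\psi=2L(x-u),\qquad\nabla\Phi=2L(x-\bar u)=\nabla g(\bar u).$$
Both minimizers are $2$-Lipschitz in $x$, and $u$ is $1$-Lipschitz in $y$. This gives the smoothness. Next,
$$\psi\le\Phi\le g(u)+L\|u-x\|^2-\tfrac L2\|u-\bar u\|^2\le\psi+\frac{\|\nabla_y\psi\|^2}{2\mu_2}-\tfrac L2\|u-\bar u\|^2,$$
which proves the first and third parts of (13). The second follows from the PL condition for $g$ at $\bar u$.

To estimate $\nabla\psi$, iterate $u_{j+1}=x-\widetilde\nabla_xf(u_j,y)/(2L)$ from $u_0=x$. Let $r_j=L\|u_j-u\|$. Then $r_0\le\frac12\|\nabla\psi\|$, $\|\nabla f(u_j,y)-\nabla\psi\|\le2r_j$, and
$$r_{j+1}\le\tfrac12r_j+\tfrac\alpha2\big(\|\nabla\psi\|+2r_j\big)\le\tfrac34r_j+\tfrac\alpha2\|\nabla\psi\|.$$
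So $\widetilde\nabla\psi:=\widetilde\nabla f(u_j,y)$ has relative error at most $7\alpha+2(3/4)^j$. It suffices to take $j=O(\ln m)$.

## 5. Stopping rules and the admissible error

### 5.1. The resulting scheme

Fix $\varepsilon\in(0,1)$ and a starting point $(x_0,y_0)$. At each step compute $(v_x,v_y)=\widetilde\nabla\psi(x,y)$. If
$$\|(v_x,v_y)\|\le\tfrac\varepsilon2\|\widetilde\nabla f(x_0,y_0)\|,\tag{14}$$
stop and return the last point at which $f$ was queried. Otherwise test the inner stopping rule
$$\|v_y\|\le\frac{\|v_x\|}{10m}.\tag{15}$$
If it fails, make the inner step $y\leftarrow y+v_y/(6L)$. If it holds, make the outer step $x\leftarrow x-v_x/(6L)$.

For $M^2\le L\mu_2$, rule (15) is the inner rule of [1] with $\gamma=\|v_x\|/(20M)$.

### 5.2. Theorem 1

> **Theorem 1.** Let $f\in\mathcal F_d$ and $\alpha\le\alpha_*/3000$. The scheme returns a point with $\|\nabla f\|\le\varepsilon\|\nabla f(x_0,y_0)\|$ after at most
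> $$C\,\frac{L^2}{\mu_1\mu_2}\,\ln^3\frac{2L}{\mu_1\varepsilon}$$
> queries. By (2), its duality gap is at most $(L/\mu_1)\varepsilon^2\operatorname{Gap}(x_0,y_0)$.

*Proof.* The accuracy follows from (1) and (14).

The error of $(v_x,v_y)$ is at most $\|(v_x,v_y)\|/(99m)$. At an inner step this is at most $\|v_y\|/9$. At an outer step it is at most $\|v_x\|/(90m)$, so $\|\nabla_y\psi\|\le\|v_x\|/(9m)$. By (13), $\|v_x-\nabla\Phi\|\le\|v_x\|/4$.

If $h$ has a $6L$-Lipschitz gradient and $\|v-\nabla h\|\le\|v\|/4$, the step $-v/(6L)$ decreases $h$ by at least $\|v\|^2/(24L)\ge\|\nabla h\|^2/(42L)$. Hence an inner step shrinks $\Phi-\psi$ by a factor $1-c\mu_2/L$. An outer step shrinks $\Phi-g^*$ by a factor $1-c\mu_1/L$.

Let $G_0=\|\nabla f(x_0,y_0)\|$. Since (14) fails at every step taken, the quantity being decreased is at least $c\varepsilon^2G_0^2/(m^2L)$ before the step.

Initially $\|\nabla\psi\|\le3G_0$, so $\Phi-g^*\le Cm^2G_0^2/\mu_1$. Just after an outer step,
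$$\|\nabla_y\psi\|^2\le4\|v_x\|^2\le96L\,(\Phi(x_0)-g^*).$$
By (13), this bounds $\Phi-\psi$ at the start of each inner loop.

Thus, with $l=\ln\frac{2L}{\mu_1\varepsilon}$, there are $O(lL/\mu_1)$ outer steps and $O(lL/\mu_2)$ steps in each inner loop. Each step costs $O(l)$ queries. ∎

### 5.3. Theorem 2

> **Theorem 2.** Let $C\sqrt{\mu_2/M}\le\alpha<1$ and $d\ge C$. For every randomized method making at most $(\alpha^2M/\mu_2)^{cd}$ queries, there are $f\in\mathcal F_d$ and a deterministic oracle satisfying (1) such that, with probability at least $1/2$, the output has
> $$\operatorname{Gap}(\hat x,\hat y)\ge\tfrac45\operatorname{Gap}(0,0)>0.$$

*Proof.* Use Example 1 with $n=\lfloor(d-1)/2\rfloor$, letting $f$ be independent of the unused coordinates. Take $B=(\alpha^2M/\mu_2)^{c'}$ with a small absolute $c'$. After multiplication by $C\mu_2$, the function belongs to $\mathcal F_d$. This does not affect (1).

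Run the method on $\nabla f^\circ$. This run is independent of $w^*$. By Lemmas 1 and 2, with probability at least $9/10$ we have $\omega=0$ at every query.

Apply (3) to the line through a queried $w$ or $\bar w$. Each of these vectors is within $2r$ of $w^*$ with probability at most $(2/B)^{n/2}$. Likewise, each of the two output vectors is within $0.9A$ of $w^*$ with probability at most $C\sqrt n\,0.9^{n-3}$. For small $c$ and large $d$, these probabilities sum to less than $1/10$.

Outside these events, (7) shows that the run coincides with the run on the actual oracle. By (6), the output has gap at least $0.81A^2$, while $\operatorname{Gap}(0,0)=A^2$. Averaging over the random instance gives a fixed $f$. ∎

For $M=L$ the bound is $(\alpha/\alpha_*)^{2cd}$.

Exponentially many queries also suffice, for every $\alpha<1$. By the facts in Section 1, a stationary point lies within $CL^2\|\nabla f\|/\mu_1^3$ of the current point, and $\|\nabla f\|\le\|\widetilde\nabla f\|/(1-\alpha)$. A net of the resulting ball with mesh $\|\widetilde\nabla f\|/(8L)$ contains a point where the observed norm is halved. Such a net needs at most $\big(CL/(\mu_1(1-\alpha))\big)^{Cd}$ points.

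So for $M=L$, $\mu_1=\mu_2=\mu$, fixed $\alpha\in(0,1)$, $d\ge C$ and large $L/\mu$, the complexity of halving the gap is $(L/\mu)^{\Theta(d)}$.

### 5.4. Theorem 3

> **Theorem 3.** Let $C\alpha_*\le\alpha<1$ and $d\ge C\alpha^{-4}$. For every randomized method making at most $\exp(c\alpha^4d)$ queries, there are $f\in\mathcal F_d$ and a deterministic oracle satisfying (1) such that, with probability at least $1/2$, the output has
> $$\operatorname{Gap}(\hat x,\hat y)\ge c\operatorname{Gap}(0,0)>0.$$

*Proof.* Use Example 2 with $\rho=c'\alpha$, so that (12) implies (1). Multiply $f$ by $C\mu_2$ to make both PL constants at least $\mu_2$. The diagonal constants become $O(\mu_2/\alpha^2)$ and the cross constant becomes $O(\mu_2/\alpha)$. They are at most $L$ and $M$, because $\alpha\ge C\alpha_*$.

Let $n$ be the largest even integer not exceeding $c''\rho^4d$, and put $d'=d-4n-1$. For a fixed vector $u$, [17, Lemma 2.2] gives
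$$\mathbb P\big\{\|Q^\top u\|^2>4(n+2)\|u\|^2/d'\big\}\le e^{-n/2}.$$
For small $c''$, a fixed point therefore has $\|\mathbf s\|,\|\mathbf t\|\le\epsilon_0\rho^2$ except with probability $2e^{-n/2}$.

Run the method on $\nabla f^\circ$. This run is independent of $Q$. For small $c$, with probability at least $9/10$ these inequalities hold at all queries and at the output.

Apply Lemma 1 to $V$ and to $V'$ in turn, treating the other map as internal randomness. With probability at least $8/10$, we have $\beta=\bar\beta=1$ at all queries.

So with probability at least $7/10$ all queries are quiet and the output has $\|s\|\le1/2$. By (12), the run then coincides with the actual one, and (11) bounds the gap from below. Averaging again gives a fixed $f$. ∎

Theorems 1 and 3 locate the critical level at $\alpha_*$ up to absolute constants. We do not determine the sharp constant, and we do not claim that the factor $\alpha^4$ in the exponent is optimal.
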